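# Learning Multidimensional Signals from Scalar Actions under Generic Smooth Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study myopic Bayesian agents who repeatedly play a smooth, strictly monotone game with interior best responses and a payoff-relevant state, such as the beauty contest. They observe one another's actions exactly over a network. An action is a single number, whereas a private signal has $d$ dimensions. We prove three results, each for a residual set of smooth positive prior densities. First, if signals are received once and everyone has a neighbor, what an agent does and sees in the first $d$ periods determines her signal up to finitely many possibilities. Second, if in addition every action reaches every agent within $\Delta$ periods, then from period $d+2\Delta$ on everyone knows all the signals and plays the full-information equilibrium. No one knows another's signal before period $d+1$. Third, in the beauty contest with new signals in every period, agents who observe only their neighbors in any strongly connected network asymptotically learn every signal. The last result also holds for a prevalent set of priors.

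**Keywords:** Learning, information aggregation, social networks, genericity.

**JEL Classification:** C73, D83, D85.

## 1 Introduction

People usually know more than their actions can express. A trader who has studied a firm's products, costs and competitors submits one quantity. A forecaster who follows dozens of indicators publishes one number. Those who watch them see a one-dimensional summary of something much larger, and it is natural to suspect that the rest is lost.

Molavi, Eksin, Ribeiro, and Jadbabaie (2013) voice this suspicion. They show that myopic Bayesian agents who repeatedly play a beauty contest over a connected network reach consensus. Their theorem on the generic efficiency of that consensus assumes finitely many signal values. They regard finiteness as crucial, and suggest that efficient aggregation is out of reach once signals have more dimensions than actions.

This paper shows that the suspicion is unfounded for generic smooth priors. We insist on smoothness because a merely measurable action could encode a whole vector in its digits. With smooth priors and payoffs, each action is a smooth function of the agent's signal given what she has observed, and the dimensional obstacle is real. Repetition overcomes it. Whenever an agent learns something, she weighs the components of her signal differently, so her next action is a new measurement of the same signal. That action in turn prompts a new measurement from those who observe her.

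Our first two results concern signals in $[0,1]^d$ that are received once. They apply to every smooth, strictly monotone game in which best responses are interior and the state matters, provided that each agent observes at least one other. Theorem 1 shows that, generically, each of an agent's first $d$ actions removes exactly one dimension of uncertainty about her signal, for an observer who also sees what she sees. Finitely many possibilities remain. Theorem 2 shows that the remaining ambiguity disappears if all actions eventually become public. On the complete network, everyone knows every signal from period $d+2$ on, and nobody knows another's signal before period $d+1$. If agents in a strongly connected network relay the actions they see, everyone knows every signal by period $d$ plus twice the diameter.

Our third result concerns the setting in which the suspicion was raised: the beauty contest, with signals arriving in every period and agents observing only their neighbors. Theorem 3 shows that, on every strongly connected network and for generic smooth priors, every agent asymptotically learns every signal. This is so even when each agent receives many new numbers per period and emits only one.

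The main difficulty is circularity. The measurement that an agent makes depends on her beliefs about the others. These beliefs are generated by earlier equilibrium play, and so depend on the prior in a way that need not be continuous. We therefore cannot simply perturb the prior and appeal to transversality. Instead, we establish a generic property of the prior that holds against *all* beliefs at once, and then show that simultaneous play supplies the beliefs needed to use it.

**Related Literature** The paper belongs to the literature on agreement that begins with Aumann (1976) and includes Borkar and Varaiya (1982) and Gale and Kariv (2003). Agreement need not aggregate information. Generic aggregation results for finite information structures are given by Geanakoplos and Polemarchakis (1982) and Mueller-Frank (2013), and for finite signal sets with payoff externalities by Molavi et al. (2013, 2016). Other positive results use special structure: Gaussian signals (DeMarzo, Vayanos, and Zwiebel (2003); Mossel, Olsman, and Tamuz (2016)), conditionally independent signals (Mossel, Sly, and Tamuz (2014); Kong and Schoenebeck (2023)), or separability (Ostrovsky (2012)). Arieli and Mueller-Frank (2017) show that a single action from a rich set can reveal a belief when the utility function is generic among continuous functions. We fix a smooth game, allow signals to be correlated, and show that revelation takes a number of periods set by the dimension.

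A second related literature studies rational expectations. Allen (1981) proves generic full revelation when signals have fewer dimensions than prices. In the opposite case, Jordan (1982) obtains approximate revelation through highly irregular price functions. Theorem 2 shows that, in repeated play, time can substitute for the missing dimensions. It also complements Jordan (1991) and Kalai and Lehrer (1993), who obtain asymptotic convergence to equilibrium play in general games. In our smaller class of games, generic play reaches the equilibrium of the pooled information exactly and by a known date.

Finally, the counts $2d+1$ and $d+1$ below echo the delay embedding theorem of Takens (1981) and its probabilistic version by Barański, Gutman, and Śpiewak (2020). Those theorems concern a given dynamical system, whereas our measurements are chosen in equilibrium. We borrow the use of metric entropy in Sard-type arguments from Yomdin (1983), and the product structure of transcripts from communication complexity (Kushilevitz and Nisan (1997)).

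**Organization of the Paper** Sections 2 and 3 present the model and its equilibrium. Section 4 describes what actions reveal, and Section 5 proves aggregation in finite time. Section 6 treats signals that arrive over time. Section 7 concludes and states what remains open. Proofs are in the Appendix.

## 2 Baseline Model

### 2.1 Agents and Payoffs

There are $n\ge2$ agents and an unknown state $\theta\in[0,1]$. We fix a reference probability measure $\mu$ on $[0,1]$ that is not a point mass. It may be Lebesgue measure, for instance, or be supported on two points.

In each period $t=1,2,\dots$, the agents simultaneously choose actions $a_{it}\in[0,1]$. Agent $i$'s stage payoff is $u_i(a_t,\theta)$, and payoffs are not observed. Let $m_i=\partial u_i/\partial a_i$. Throughout, smooth means $C^\infty$.

**Assumption 1.** Each $u_i$ is smooth on $[0,1]^n\times[0,1]$, and:

(a) the matrix $(\partial m_i/\partial a_k)_{i,k}$ has a negative definite symmetric part at every $(a,\theta)$;

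(b) $m_i(0,a_{-i},\theta)\ge0\ge m_i(1,a_{-i},\theta)$ for all $i$, $a_{-i}$ and $\theta$;

(c) for every $i$ and $a$, the function $m_i(a,\cdot)$ is not $\mu$-almost everywhere zero.

Part (a) is the monotonicity condition of Rosen (1965). Part (b) makes best responses satisfy the first-order condition. Part (c) says that the state matters. The leading example is the *beauty contest* of Morris and Shin (2002),

$$u_i(a,\theta)=-(1-\lambda)(a_i-\theta)^2-\lambda(a_i-\bar a_{-i})^2,\qquad\lambda\in[0,1),\tag{1}$$

where $\bar a_{-i}$ is the average action of the others. Assumption 1 also permits asymmetric payoffs, nonlinear best responses and strategic substitutes.

### 2.2 Signals and Priors

Before period 1, agent $i$ observes a signal $s_i\in S_i=[0,1]^d$, where $d\ge1$. Let $S=\prod_iS_i$, and let $Q$ be the product of $\mu$ and Lebesgue measure on $S$. The common prior $P$ has a density proportional to $p(\theta,s)$ with respect to $Q$. The function $p$ belongs to

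$$\mathcal P=\{p\in C^\infty([0,1]\times S):p>0\}.$$

We give $\mathcal P$ the topology of uniform convergence of each derivative, which makes it a Baire space. A subset is *residual* if it contains a countable intersection of open dense sets. Since $P$ and $Q$ are equivalent, "almost surely" refers to either.

### 2.3 Social Network

Observation is described by delays $\tau_{ij}\in\{1,2,\dots,\infty\}$, with $\tau_{ii}=1$. Agent $i$ knows $a_{jr}$ from period $r+\tau_{ij}$ on. Her *neighbors* are the agents $j\ne i$ with $\tau_{ij}=1$. The network is *strongly connected* if every agent can reach every other by a path that passes from agents to their neighbors.

**Assumption 2.** Every agent has a neighbor.

Under *local observation*, $\tau_{ij}=\infty$ for every $j\ne i$ who is not a neighbor of $i$. This is the model of Molavi et al. (2013) with a fixed network. Under *relayed observation*, agents pass on the actions they have seen, so $\tau_{ij}$ is the length of a shortest path from $i$ to $j$. In neither case can signals be communicated directly.

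### 2.4 Histories and Strategies

Let $H_t=(a_1,\dots,a_{t-1})$ be the complete record of play before period $t$. Let $h_{it}$ be the part of it known to agent $i$, and let $\mathcal H_{it}$ be the $\sigma$-algebra generated by $(s_i,h_{it})$. A strategy specifies $a_{it}$ as a Borel function of $(s_i,h_{it})$.

## 3 Equilibrium

Agents are Bayesian and myopic.

**Definition 1.** A strategy profile is an *equilibrium* if, for all $i$ and $t$, the action $a_{it}$ almost surely maximizes agent $i$'s expected stage payoff given $\mathcal H_{it}$.

The following fact is standard for monotone games; see Ui (2016).

**Lemma 1.** *Under Assumption 1, an equilibrium exists and its actions are almost surely unique. They are characterized by*

$$E[m_i(a_t,\theta)\mid\mathcal H_{it}]=0\qquad\text{for all }i\text{ and }t.\tag{2}$$

The *full-information equilibrium* is the unique Nash equilibrium of the game with payoffs $E[u_i(a,\theta)\mid s]$. In the beauty contest, it has every agent play $E[\theta\mid s]$.

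## 4 Revealing the Signals

We begin with an example in which the mechanism can be seen directly.

**Example 1.** Two agents observe each other and play (1) with $\lambda=0$. The state is binary. After rescaling, their signals $(x_1,x_2)$ and $(y_1,y_2)$ are independent and uniform on $[-1,1]^2$, and

$$E[\theta\mid s]=\tfrac12+\tfrac1{12}\big(x_1+y_1+x_2y_2+\epsilon(x_2y_1+x_1y_2)\big),\qquad\epsilon\in[0,1].$$

The first actions reveal $x_1$ and $y_1$. If $\epsilon=0$, both agents then play $\frac12+\frac1{12}(x_1+y_1)$ forever. If $\epsilon>0$, the first agent's second action is $\frac12+\frac1{12}(x_1+y_1+\epsilon x_2y_1)$, which almost surely reveals $x_2$. Likewise $y_2$ is revealed, and both agents play $E[\theta\mid s]$ in period 3.

To treat general priors and games, we need a description of best responses that does not refer to the history. A *conjecture* of agent $i$ is a pair $\nu=(\beta,c)$. Here $\beta$ is a Borel probability measure on $S_{-i}$, and $c:S_{-i}\to[0,1]^{n-1}$ is a Borel function giving the others' actions. For $x\in S_i$ and $a\in[0,1]$, define

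$$G^p_\nu(x,a)=\iint m_i(a,c(y),\theta)\,p(\theta,x,y)\,\mu(d\theta)\,\beta(dy).\tag{3}$$

This function is smooth, however irregular $\beta$ and $c$ may be, and $\partial G^p_\nu/\partial a<0$. By Assumption 1(b) it has a unique zero $a=\Phi_\nu(x)$. By the implicit function theorem, $\Phi_\nu$ is smooth on $S_i$. We will see that every equilibrium action has the form $\Phi_\nu(s_i)$, for a conjecture determined by $h_{it}$.

We call a set *length-null* if its one-dimensional Hausdorff measure is zero.

**Proposition 1.** *Under Assumption 1, for $p$ in a residual subset of $\mathcal P$, the following hold for every agent $i$.*

*(a) For every conjecture $\nu$, the gradient of $\Phi_\nu$ is nonzero almost everywhere.*

*(b) For any $2d+1$ conjectures whose measures are mutually singular, there is a length-null Borel set $Z\subset S_i$ such that $(\Phi_{\nu_1},\dots,\Phi_{\nu_{2d+1}})$ is injective on $S_i\setminus Z$ and has an injective derivative at every point of $S_i\setminus Z$.*

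The residual set is chosen before the conjectures. The proposition therefore applies to whatever conjectures arise in equilibrium.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. For $p$ in a residual subset of $\mathcal P$, the following hold almost surely for every agent $i$.*

*(a) For $t\le d$, the law of $s_i$ given $(H_t,s_{-i})$ is absolutely continuous with respect to volume on a smooth manifold of dimension $d-t+1$. The action profiles $a_1,\dots,a_d$ have a joint density.*

*(b) The signal $s_i$ belongs to a finite set determined by $h_{i,d+1}$.*

*(c) If $m_i$ does not depend on $a_{-i}$, then $s_i$ is a function of $h_{i,d+2}$.*

Only $d$ actions are needed in part (b), although Proposition 1 involves $2d+1$ conjectures. The reason is that moves are simultaneous. While agent $i$ takes one action, a neighbor takes another that is continuously distributed. Its possible values give $i$ a continuum of mutually singular conjectures for the next period. If her next action were uninformative for a positive fraction of them, we could select $2d+1$ that contradict the proposition.

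## 5 Aggregation in Finite Time

With payoff externalities, the finite ambiguity in Theorem 1(b) is harder to remove. The others respond to agent $i$'s $d$th action, and their response could conceivably cancel the difference between her remaining types. The next theorem rules this out when actions eventually become public.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\Delta=\max_{i,j}\tau_{ij}$ is finite. For $p$ in a residual subset of $\mathcal P$, the following hold almost surely.*

*(a) In every period $t\ge d+2\Delta$, every agent knows $s$ and plays her full-information equilibrium action.*

*(b) In the periods $t\le d$, no agent knows another's signal, and no two agents take the same action.*

The residual sets in Theorems 1 and 2 depend on the game but not on the network. On the complete network, the first period in which all signals are known is $d+1$ or $d+2$, whatever the number of agents.

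**Corollary 1.** *Consider the beauty contest on a strongly connected network of diameter $D$. For $p$ in a residual subset of $\mathcal P$, all agents almost surely play $E[\theta\mid s]$:*

*(a) from period $d+2D$ on, under relayed observation;*

*(b) from period $d+2+D$ on, under local observation, if $\lambda=0$ and some agent has all the others as neighbors.*

## 6 Ongoing Signals and Asymptotic Efficiency

We now consider local observation on an arbitrary strongly connected network, and let signals arrive over time as in Molavi et al. (2013). Before acting in period $t$, agent $i$ receives a signal $s_{it}\in[0,1]^d$. Now $s$ denotes the whole array of signals, and $\mathcal H_{it}$ is generated by $(s_{i1},\dots,s_{it},h_{it})$. Let $\mathcal H_i$ be the $\sigma$-algebra generated by all the $\mathcal H_{it}$. Lemma 1 continues to hold.

The reference measure $Q$ is the product of $\mu$ and countably many Lebesgue measures. Let $\mathcal X$ be the space of functions of $(\theta,s)$ whose partial derivatives of all orders exist and are continuous in the product topology. With uniform convergence of each partial derivative, $\mathcal X$ is a separable Fréchet space. Priors are given by the open set $\mathcal P^\infty$ of strictly positive functions in $\mathcal X$.

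We use a second notion of genericity alongside the topological one. A Borel set $B\subset\mathcal X$ is *shy* if some compactly supported probability measure on $\mathcal X$ assigns zero mass to every translate of $B$. Its complement is then *prevalent* (Hunt, Sauer, and Yorke (1992)).

**Theorem 3.** *Consider the beauty contest with any $\lambda\in[0,1)$, any $d\ge1$, and local observation on a strongly connected network. For all $p\in\mathcal P^\infty$ outside a set that is both meager and shy, every signal of every agent is measurable with respect to every $\mathcal H_i$, up to null sets. Consequently $a_{it}\to E[\theta\mid s]$ in $L^2$ for all $i$.*

The mechanism differs from that of Theorem 2. Late in the game, actions barely move. Suppose that a new signal of agent $j$ interacts slightly with some function of the old signals. Her response then stands out against the quiet background, and its size reveals her estimate of that function. Generic priors contain enough such interactions to carry everything she knows across each link.

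This argument uses the fact that the topology of $\mathcal X$, like total variation, does not discount late signals. The theorem makes no claim about thin subclasses of priors, such as those with conditionally i.i.d. signals.

## 7 Conclusions

For generic smooth priors, scalar actions can convey signals of any finite dimension. If signals arrive once and actions become public, the dimension determines how long this takes, for every game and network satisfying Assumptions 1 and 2. If signals keep arriving, local observation on any strongly connected network suffices in the beauty contest.

One case is left open: signals that arrive once, with local observation on a general network. Theorem 1 applies there, but it guarantees decoding only to an observer who also sees what the acting agent sees. We have not shown that the agents themselves aggregate information in that case, beyond the complete network and Corollary 1(b). All our results also assume myopic play and exact observation of actions.

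## Appendix: Proofs

### Proof of Lemma 1

Suppose that play before period $t$ is determined, so that the $\mathcal H_{it}$ are given. By Assumption 1(a) and compactness, for small $\epsilon>0$ the map $a\mapsto a+\epsilon m(a,\theta)$ is a Euclidean contraction, uniformly in $\theta$. Conditional expectation and truncation to $[0,1]$ are nonexpansive in $L^2$. Hence the map that replaces each $a_i$ by the truncation of $a_i+\epsilon E[m_i(a,\theta)\mid\mathcal H_{it}]$ is a contraction on profiles of $\mathcal H_{it}$-measurable actions.

By concavity in own action, its unique fixed point is the unique profile of mutual best responses. By Assumption 1(b), best responses are characterized by (2). Induction on $t$ completes the proof. □

### Proof of Proposition 1

Fix $i$. For conjectures $\nu_l=(\beta_l,c_l)$, $l=1,\dots,k$, write $G_l=G^p_{\nu_l}$. Consider three systems of equations.

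- **(I)** $k=1$, and $G_1=0$, $\nabla_xG_1=0$, $\partial^2G_1/\partial x_1^2=0$ at $(x,a_1)$.
- **(II)** $k=2d+1$, and $G_l(x,a_l)=0$, $v\cdot\nabla_xG_l(x,a_l)=0$ for all $l$, where $|v|=1$.
- **(III)** $k=2d+1$, and $G_l(x,a_l)=G_l(x',a_l)=0$ for all $l$, where $x\ne x'$.

Call a value of the unknowns a *configuration*. Its *base points* are $x$ and, in (III), $x'$. The numbers of equations are $e=d+2$, $4d+2$ and $4d+2$. The configuration spaces have dimensions $d+1$, $4d$ and $4d+1$, hence at most $e-1$. Let $\Gamma\in\mathbb R^e$ be the vector of left-hand sides.

We prove the following for each system.

*Claim. For $p$ in a residual set, and for every tuple of conjectures with mutually singular measures, some length-null Borel set contains a base point of every solution.*

The claim for (II) and (III) gives part (b). For part (a), note that $\partial^2\Phi_\nu/\partial x_1^2=0$ at almost every point of the set $\{\nabla\Phi_\nu=0\}$. Each such point is the base point of a solution of (I), and length-null sets are Lebesgue-null.

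*Step one: reduction to countably many open sets.* List the monomials in $(\theta,y)$ as $\varphi_1,\varphi_2,\dots$. For $q\in\mathbb N$ and $a\in[0,1]^k$, let $A(a)$ be the $k\times q$ matrix with entries

$$A_{lj}(a_l)=\iint m_i(a_l,c_l(y),\theta)\,\varphi_j(\theta,y)\,\mu(d\theta)\,\beta_l(dy).$$

Let $\mathcal T_q$ be the set of tuples such that $|A(a)^{\top}w|\ge|w|/q$ for all $a\in[0,1]^k$ and $w\in\mathbb R^k$.

Suppose that the $\beta_l$ are mutually singular. For each $a$, the signed measures $m_i(a_l,c_l(y),\theta)\,\mu(d\theta)\beta_l(dy)$ are mutually singular, and they are nonzero by Assumption 1(c). They are thus linearly independent. Monomials determine measures on a cube, so $A(a)$ has rank $k$ for large $q$. By continuity and compactness in $a$, the tuple belongs to $\mathcal T_q$ for all large $q$.

When working with a given $q$, we restrict the configurations of (III) to $|x-x'|\ge1/q$. Let $U_q$ be the set of $p\in\mathcal P$ for which some $\epsilon>0$ has the following property. For every tuple in $\mathcal T_q$, there is a finite union $E_q$ of cubes, with diameters summing to at most $2^{-q}$, that contains a base point of every configuration with $|\Gamma|<\epsilon$.

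Replacing $p$ by $p'$ changes $\Gamma$ by at most a constant times $\|p-p'\|_{C^2}$, uniformly over tuples and configurations. Hence $U_q$ is open. If $p\in\bigcap_qU_q$, then $\limsup_qE_q$ is length-null and contains a base point of every solution. It remains to show that $U_q$ is dense.

*Step two: a random perturbation.* Fix $p_0\in\mathcal P$, an integer $q$, and an integer $\kappa\ge3$. Constants denoted by $C$ do not depend on the large integer $L$. Put

$$\delta=L^{-\kappa-1},\qquad\epsilon=\delta^{e+1}.$$

Let $\chi$ be a smooth function that equals one on $[-\frac23,\frac23]^d$ and vanishes outside $[-1,1]^d$. For $j\le q$ and $\zeta\in\{0,\dots,L\}^d$, let $\Lambda_{j\zeta}$ be a random polynomial of degree at most two on $\mathbb R^d$. All coefficients of these polynomials are independent and uniform on $[-1,1]$. Set

$$w_j(x)=\sum_\zeta\chi(Lx-\zeta)\Lambda_{j\zeta}(Lx-\zeta),\qquad p=p_0+\delta\sum_{j\le q}w_j(x)\varphi_j(\theta,y).$$

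Then $\|p-p_0\|_{C^\kappa}\le C/L$, so $p\in\mathcal P$ for large $L$. Moreover,

$$G_l(x,a_l)=G^{p_0}_{\nu_l}(x,a_l)+\delta\sum_{j\le q}A_{lj}(a_l)w_j(x).\tag{4}$$

*Step three: discretization.* As the tuple ranges over $\mathcal T_q$, the functions $G^{p_0}_{\nu_l}$ and $A_{lj}$ stay bounded in $C^K$ for every $K$. A bounded subset of $C^K([0,1]^{d+1})$ has an $\epsilon$-net in the $C^2$ norm whose log-cardinality is $O(\epsilon^{-(d+1)/(K-2)})$ (Kolmogorov and Tikhomirov (1961)). Fix $K$ large enough. For large $L$, we obtain a nonrandom set of at most $\exp(L^{1/4})$ tuples in $\mathcal T_q$ that approximates these functions, for every tuple in $\mathcal T_q$, to within $\epsilon$ in $C^2$.

Also fix an $\epsilon$-net of the configuration space with at most $C\epsilon^{-(e-1)}$ points. The functions $\delta w_j$ are bounded in $C^3$. By (4), a configuration with $|\Gamma|<\epsilon$ for some tuple is therefore within $\epsilon$ of a net configuration that satisfies $|\Gamma|\le C_1\epsilon$ for the approximating net tuple. Here $C_1$ does not depend on $L$. Call such a net configuration a *hit* for that net tuple.

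*Step four: the probability of a hit.* Fix a net tuple and a net configuration. For each base point $x$, let $\zeta$ be a lattice point nearest to $Lx$. Condition on all the random polynomials except the $\Lambda_{j\zeta}$, $j\le q$, attached to these lattice points. In (III), for large $L$, those attached to one base point do not affect the other.

Collect the values and the derivatives of orders one and two of the $w_j$ at the base points, taking derivatives in the variable $Lx$. Since $\chi=1$ near $Lx-\zeta$, this vector is an affine image of the remaining coefficients, and the linear part and its inverse are bounded. It therefore has a bounded density on a set of bounded diameter.

Divide each equation by $\delta L^b$, where $b\in\{0,1,2\}$ is its order of differentiation. By (4), the result is an affine function of that vector with values in $\mathbb R^e$. By the definition of $\mathcal T_q$, its linear part is onto, with smallest singular value at least $1/q$. A hit thus has probability at most $C(\epsilon/\delta)^e$.

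*Step five: the union bound.* Call a family of configurations *separated* if base points of different members are at sup-distance at least $3/L$. The hit events of a separated family depend on disjoint sets of coefficients, so they are independent. Let $J=\lceil\sqrt L\,\rceil$. The probability that some net tuple has $J$ separated hits is at most

$$\exp(L^{1/4})\Big[C\epsilon^{-(e-1)}(\epsilon/\delta)^e\Big]^J=\exp(L^{1/4})(C\delta)^J,$$

which tends to zero. Choose a realization in which this does not happen.

Given a tuple in $\mathcal T_q$, take a maximal separated family of hits for its net tuple. This family has fewer than $2J$ base points. Every configuration with $|\Gamma|<\epsilon$ has a base point within sup-distance $4/L$ of one of them. The corresponding cubes have total diameter at most $CJ/L$, which is below $2^{-q}$ for large $L$. Thus $p\in U_q$. Since $\kappa$ was arbitrary and $p$ is arbitrarily close to $p_0$ in $C^\kappa$, the set $U_q$ is dense. □

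### Proof of Theorem 1

We first prove two lemmas. In this proof and the next, conditional laws are computed under $Q$. Fix agent $i$. Let $z_t$ be the list of the others' actions that she learns between periods $t$ and $t+1$, so that $h_{i,t+1}=(h_{it},a_{it},z_t)$.

**Lemma 2.** *Given $h_{it}$, the signals $s_i$ and $s_{-i}$ are independent, with laws $\alpha_t$ and $\beta_t$ that satisfy the following.*

*(a) $\alpha_{t+1}$ is $\alpha_t$ conditioned on $a_{it}$, and does not depend on $z_t$. Likewise, $\beta_{t+1}$ is $\beta_t$ conditioned on $z_t$, and does not depend on $a_{it}$.*

*(b) $\alpha_t$ is also the law of $s_i$ given $(H_t,s_{-i})$. In particular, all the signals are independent given $H_t$.*

*(c) Almost surely $a_{it}=\Phi_t(s_i)$, where $\Phi_t=\Phi_{(\beta_t,c_t)}$ and the function $c_t$ depends on the history only through agent $i$'s own actions before period $t$.*

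*Proof.* Given agent $i$'s actions before period $t$, the strategies of the others determine their actions through period $t$ as functions of $s_{-i}$. Write $a_{-i,t}=c_t(s_{-i})$. Given $h_{it}$, then, $a_{it}$ is a function of $s_i$ and $z_t$ is a function of $s_{-i}$. Conditioning two independent variables on a function of each preserves independence. Induction gives the first assertion and (a).

Part (b) holds because $H_t$ determines $h_{it}$ and is itself determined by $(h_{it},s_{-i})$. Finally, $\theta$ is independent of the signals under $Q$. By Bayes' rule, (2) is therefore the equation $G^p_{(\beta_t,c_t)}(s_i,a_{it})=0$, which gives (c). □

**Lemma 3.** *Let $\alpha$ and $\gamma$ be probability measures on standard Borel spaces, with $\gamma$ nonatomic, and let $(\alpha\otimes\gamma)(B)>0$. For every $k$, any set of full $\gamma$-measure contains distinct points $z^1,\dots,z^k$ such that*

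$$\alpha\{x:(x,z^l)\in B\text{ for all }l\}>0.$$

*Proof.* The average of this quantity under $\gamma^{\otimes k}$ is $\int\gamma(B_x)^k\,\alpha(dx)>0$, where $B_x$ is the section of $B$ at $x$. Almost every $k$-tuple has distinct entries in the given set. □

Let $p$ be as in Proposition 1. Define

$$X_t=\{x\in S_i:\Phi_r(x)=a_{ir}\text{ for all }r\le t\},\qquad M_t=X_t\cap(0,1)^d,$$

with $X_0=S_i$. We show by induction on $t\le d$, for all agents simultaneously, that almost surely:

1. $a_{it}$ has a density given $h_{it}$;
2. for every relatively open face $F$ of the cube, including its interior, the restriction of $(\Phi_1,\dots,\Phi_t)$ to $F$ has a surjective derivative at each point of $X_t\cap F$;
3. $\alpha_{t+1}$ is absolutely continuous with respect to volume on the $(d-t)$-dimensional manifold $M_t$.

Statements 2 and 3 are trivial for $t=0$. By Lemma 2(b), statement 1 also gives a density for $a_{it}$ given $H_t$.

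*Step one: the restriction of $\Phi_t$ to $M_{t-1}$ has a nonzero derivative $\alpha_t$-almost everywhere.* For $t=1$, this is Proposition 1(a).

For $t\ge2$, condition on $(h_{i,t-1},a_{i,t-1})$. This fixes $\alpha_t$, $M_{t-1}$ and $c_t$. The news $z=z_{t-1}$ is conditionally independent of $s_i$, and its law $\gamma$ is its law given $h_{i,t-1}$. By Assumption 2, $z$ includes a neighbor's action in period $t-1$, which has a density given $H_{t-1}$. Hence $\gamma$ is nonatomic.

Let $\beta^z$ be $\beta_{t-1}$ conditioned on $z$. For $z$ in a set of full measure, these measures are carried by disjoint sets, and $\Phi_t=\Phi_{(\beta^z,c_t)}$.

Suppose that the derivative of this function vanishes on the tangent space of $M_{t-1}$ at $x$, for a set of pairs $(x,z)$ of positive measure. By Lemma 3, there are $2d+1$ distinct values of $z$ for which this happens simultaneously on a set of $x$ of positive $\alpha_t$-measure. The tangent space has dimension $d-t+1\ge1$, so Proposition 1(b) places all these $x$ in a length-null set. Such a set has zero volume in $M_{t-1}$, contradicting statement 3 for $t-1$.

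*Step two: completing the induction.* By step one, $M_{t-1}$ is covered, up to an $\alpha_t$-null set, by countably many charts in which $\Phi_t$ is the first coordinate. Fubini's theorem in these charts gives statements 1 and 3.

Each $X_{t-1}\cap F$ is a manifold determined by $h_{it}$. By Sard's theorem, the critical values of $\Phi_t$ on it form a Lebesgue-null set. By statement 1, $a_{it}$ almost surely avoids this set. This gives statement 2.

*Step three: conclusions.* Part (a) of the theorem follows from statements 1 and 3 and Lemma 2(b). At $t=d$, statement 2 shows that $X_d$ misses the boundary of the cube and is discrete. Being compact, it is finite. It is determined by $h_{i,d+1}$ and almost surely contains $s_i$, which proves (b).

For (c), condition on $h_{id}$. Since $m_i$ does not depend on $a_{-i}$, the function $c_{d+1}$ is irrelevant. Thus $\Phi_{d+1}=\Phi^z$ depends on $z=z_d$ but not on $a_{id}$. As in step one, the law of $z$ is nonatomic and the measures $\beta^z$ are mutually singular.

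Draw $a_{id}$, and then draw $x$ and $x'$ independently from $\alpha_{d+1}$. The pair $(x,x')$ is independent of $z$. Both of its marginals equal $\alpha_d$, which vanishes on length-null sets.

Suppose that $x\ne x'$ and $\Phi^z(x)=\Phi^z(x')$ with positive probability. By Lemma 3, this happens with positive probability for $2d+1$ fixed distinct values of $z$ simultaneously, contradicting Proposition 1(b). Therefore $\Phi_{d+1}$ is almost surely injective on the finite support of $\alpha_{d+1}$. The signal $s_i$ is the unique point of that support at which $\Phi_{d+1}$ equals $a_{i,d+1}$. □

### Proof of Theorem 2

We first prove a lemma about finite games. A *box* is a product $R=Y_1\times\dots\times Y_n$ of nonempty finite sets $Y_i\subset S_i$, with weights $w_i:Y_i\to(0,1]$. For $\omega\in R$, put $w(\omega)=\prod_iw_i(\omega_i)$.

The box has a *tie* at $p$ if there are partitions $\Pi_1,\dots,\Pi_n$ of $R$ and functions $a_i:R\to[0,1]$, constant on the cells of $\Pi_i$, with two properties. First,

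$$\sum_{\omega\in B}w(\omega)\int m_i(a(\omega),\theta)\,p(\theta,\omega)\,\mu(d\theta)=0\qquad\text{for all }i\text{ and }B\in\Pi_i.\tag{5}$$

Second, there are an agent $j$ and points $\omega^*,\omega^{**}$ with $a(\omega^*)=a(\omega^{**})$ that lie in different cells of $\Pi_j$ but in the same cell of $\Pi_i$ for every $i\ne j$.

**Lemma 4.** *For $p$ in a residual subset of $\mathcal P$, the following holds whenever $J^2>(2J+n)K(d+1)$. Take weighted sets*

$$Y_1^1,\dots,Y_1^J,\qquad Y_2^1,\dots,Y_2^J,\qquad Y_3,\dots,Y_n,$$

*each with at most $K$ points, where the $Y_1^k$ are pairwise disjoint and so are the $Y_2^l$. Then at least one of the $J^2$ boxes $Y_1^k\times Y_2^l\times Y_3\times\dots\times Y_n$ has no tie.*

*Proof.* Fix $J$, $K$ and the sizes of the sets, and label their points. For each box, fix the partitions, the agent $j$, and the labels of $\omega^*$ and $\omega^{**}$. Require also that all weights, and all distances between distinct points of the same agent, be at least $1/q$. There are countably many such choices.

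For each choice, the set of $p$ at which all the boxes can have the specified ties is closed, by compactness. We show that it has empty interior.

Fix $p_0$. Consider $p=p_0+g>0$, where $g$ ranges over the space $\mathcal V$ of polynomials in $(\theta,s)$ of degree at most some large number. The unknowns are $g$, the actions, and the $u\le(2J+n)K(d+1)$ coordinates and weights of the points.

In each box, merge the two cells of $\Pi_j$ that contain $\omega^*$ and $\omega^{**}$, and use one action variable for the merged cell. The conditions for the tie are then equivalent to:

- **(E1)** equations (5) for the merged partitions, one for each action variable;
- **(E2)** one more equation, namely (5) for the original cell of $\Pi_j$ containing $\omega^*$.

We claim that the derivative of the system for all $J^2$ boxes is onto at every solution. In each box, the derivative of (E1) with respect to the actions is invertible. Indeed, its quadratic form in a nonzero direction $b$ is

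$$\sum_{\omega\in R}w(\omega)\int b(\omega)^{\top}D_am(a(\omega),\theta)\,b(\omega)\,p(\theta,\omega)\,\mu(d\theta)<0.$$

Next, fix one box. By Assumption 1(c), some monomial $\varphi$ satisfies $\int\varphi(\theta)\,m_j(a(\omega^*),\theta)\,\mu(d\theta)\ne0$. Let $I_\omega(s)$ be a polynomial that equals one at $\omega$ and zero at all other points of the $J^2$ disjoint boxes. Consider the direction

$$g=\varphi(\theta)\left(\frac{I_{\omega^*}(s)}{w(\omega^*)}-\frac{I_{\omega^{**}}(s)}{w(\omega^{**})}\right).$$

Its degree can be bounded uniformly over solutions. For $\varphi$, this follows from compactness of the action space. For $I_\omega$, the number of points is a bound. We take $\mathcal V$ large enough to contain all such directions.

The points $\omega^*$ and $\omega^{**}$ have the same action profile and share a cell of every merged partition. Hence this direction leaves (E1) unchanged. It changes (E2) in the chosen box, and affects no other box. Together with the invertibility above, this proves the claim.

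Extend $p_0$ and $m$ smoothly to neighborhoods of their domains. The solutions are then covered by countably many manifolds of dimension $\dim\mathcal V+u-J^2<\dim\mathcal V$. Their projection to $\mathcal V$ is Lebesgue-null. So there are arbitrarily small $g$ for which no solution exists. □

Let $p$ satisfy both Theorem 1 and Lemma 4. Part (b) of the theorem follows from Theorem 1(a).

For part (a), let $T=d+\Delta$. In period $T$, everyone knows $H_{d+1}$. By Lemma 2 and Theorem 1(b), the law of $s$ given $H_{d+1}$ is a product of finitely supported laws. Their supports and probabilities form a box $R$. Each agent's information in period $T$ partitions $R$. Each point of $R$ has positive conditional probability, so the period-$T$ actions almost surely satisfy (5).

Call $R$ *unresolved* if two of its points differ in the signal of exactly one agent $j$ and generate the same play through period $T$. In that case $R$ has a tie, since $j$ distinguishes the two points and nobody else does.

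Suppose that $R$ is unresolved with positive probability. Given $H_d$, the actions $a_{1d},\dots,a_{nd}$ are independent and have densities. By Lemma 2(a), the weighted set $Y_i$ depends only on $(H_d,a_{id})$. Given $H_d$, distinct values of $a_{id}$ give disjoint sets.

We can therefore fix $K$, $H_d$ and $a_{3d},\dots,a_{nd}$ so that, for a set of pairs $(a_{1d},a_{2d})$ of positive measure, the box has a tie and all its factors have at most $K$ points. By Lemma 3, this set contains a $J\times J$ grid for every $J$. That contradicts Lemma 4.

Thus $R$ is almost surely not unresolved. Consider a point $x\in Y_j$ that would have led agent $j$ to take her actual actions through period $T$ in response to her actual observations. Then $(x,s_{-j})\in R$ generates the same play as $s$ through period $T$, so $x=s_j$. Hence $H_{T+1}$ determines $s$.

Everyone knows $H_{T+1}$ from period $T+\Delta=d+2\Delta$ on. From then on, (2) is the first-order condition of the full-information equilibrium. □

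### Proof of Corollary 1

Part (a) is Theorem 2 with $\Delta=D$. For (b), Theorem 1(c) shows that the agent who observes everyone knows $s$ in period $d+2$. She plays $E[\theta\mid s]$ from then on. When $\lambda=0$, an agent who has observed the action $E[\theta\mid s]$ plays it herself. This action therefore reaches everyone within $D$ more periods. □

### Proof of Theorem 3

Write $\|\cdot\|$ for the $L^2(P)$ norm and $E_{it}$ for $E[\,\cdot\mid\mathcal H_{it}]$. Condition (2) becomes

$$a_{it}=(1-\lambda)E_{it}[\theta]+\lambda E_{it}[\bar a_{-i,t}].\tag{6}$$

The right-hand side is a $\lambda$-contraction in the norm $\max_i\|a_i\|$.

We use the projection argument of Radner (1962). Let $W=(\mathbf 1\mathbf 1^{\top}-I)/(n-1)$. Equation (6) says that $a_t$ is the orthogonal projection of $\theta\mathbf 1$ onto $\prod_iL^2(\mathcal H_{it})$, for the inner product $E[a^{\top}(I-\lambda W)a']$. These subspaces increase with $t$. Also, $I-\lambda W$ has smallest eigenvalue $1-\lambda$, with eigenvector $\mathbf 1$. Hence

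$$\sum_{t\ge2}\sum_i\|a_{it}-a_{i,t-1}\|^2\le n,\tag{7}$$

and $a_t$ converges in $L^2$ to the projection onto $\prod_iL^2(\mathcal H_i)$. If every $\mathcal H_i$ contains all the signals, this limit is $E[\theta\mid s]\mathbf 1$. It remains to prove the assertion about the signals.

Let $\rho(s)=\int p(\theta,s)\,\mu(d\theta)$. Let $\Psi$ be the countable set of nonzero, nonnegative polynomials in finitely many signal coordinates with rational coefficients. The functions $\psi/\rho$, $\psi\in\Psi$, span a dense subspace of the square-integrable functions of $s$.

Let $\eta$ be the affine function with $\int\eta\,d\mu=0$ and $\int\theta\eta\,d\mu=1$. Choose smooth functions $\xi_k:[0,1]\to[-1,1]$ that have integral zero and satisfy $\epsilon_k:=\|1-|\xi_k|\|_{L^2[0,1]}\to0$. A *probe* of agent $j$ in period $t\ge2$ is a function

$$g=\delta\,\eta(\theta)\,\psi(s)\,\xi_k(s^1_{jt}).$$

Here $\delta>0$, the polynomial $\psi\in\Psi$ depends only on signals of periods before $t$, and $s^1_{jt}$ is the first coordinate of $s_{jt}$.

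A probe does not change $\rho$. Nor does it change the joint law of $\theta$ and the signals of periods before $t$. It therefore leaves play before period $t$, and information in period $t$, unchanged.

Let $o_t$ be the largest change in $\rho$ caused by varying only the period-$t$ signals. By uniform continuity, $o_t\to0$.

**Lemma 5.** *Let $g$ be a probe as above, with $p$ and $p+g$ in $\mathcal P^\infty$, and let $a$ and $a'$ be the corresponding equilibrium actions. Put $Y_r=E_{jr}[\psi/\rho]$, computed under $p$, and*

$$\hat Y=\frac{|a'_{jt}-a'_{j,t-1}|}{\delta(1-\lambda)}.$$

*Then, for a constant $C$ that depends only on $\rho$, $\psi$ and $\lambda$,*

$$\|\hat Y-Y_t\|\le C\left(\frac{\|a_{jt}-a_{j,t-1}\|}{\delta}+\|Y_t-Y_{t-1}\|+o_t+\epsilon_k\right).\tag{8}$$

*Proof.* Write $\xi=\xi_k(s^1_{jt})$. The probe adds $\delta\psi\xi/\rho$ to $E[\theta\mid s]$. By linearity, $a'_t=a_t+\delta b$, where $b$ solves (6) with $\psi\xi/\rho$ in place of $\theta$.

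Let $\mathcal G$ be generated by all signals of periods up to $t$ except $s_{jt}$. It contains $\mathcal H_{j,t-1}$, and also $\mathcal H_{it}$ for $i\ne j$. By Bayes' rule and $\int\xi_k=0$,

$$E[\psi\xi/\rho\mid\mathcal G]=0,\qquad\big|E[\xi\mid\mathcal G]\big|\le o_t/\min\rho.$$

Also $E_{jt}[\psi\xi/\rho]=\xi Y_t$.

Consider the profile $\hat b$ with $\hat b_j=(1-\lambda)\xi Y_t$ and $\hat b_i=0$ for $i\ne j$. It satisfies agent $j$'s equation exactly. It misses agent $i$'s equation by $\frac{\lambda(1-\lambda)}{n-1}E_{it}[\xi Y_t]$. Since $Y_{t-1}$ is bounded and $\mathcal G$-measurable, the contraction property gives

$$\|b_j-\hat b_j\|\le\max_{i\ne j}\|E_{it}[\xi Y_t]\|\le\|Y_t-Y_{t-1}\|+Co_t.$$

Now $a'_{jt}-a'_{j,t-1}=a_{jt}-a_{j,t-1}+\delta b_j$. Since $Y_t$ is nonnegative and bounded, $\big\||\xi Y_t|-Y_t\big\|\le C\epsilon_k$. The triangle inequality gives (8). □

Note that under $p+g$, every agent who has $j$ as a neighbor observes $\hat Y$.

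*Step one: measurability.* For $\psi\in\Psi$, define

$$V_i^\psi(p)=\big\|E[\psi/\rho\mid\mathcal H_i]\big\|.$$

These functions are Borel in $p$. To see this, regard all random variables as elements of $L^2(Q)$. A conditional expectation given a bounded random vector is an iterated limit of ridge regressions on monomials of that vector: first the penalty tends to zero, then the degree tends to infinity. Each regression is continuous in $p$, in the vector, and in the variable being regressed. Equilibrium actions are limits of iterates of (6). By induction on $t$, actions and conditional expectations are Borel in $p$, and so are their limits.

The exceptional set in the theorem consists of those $p$ with $V_i^\psi(p)<\|\psi/\rho\|$ for some $i$ and $\psi$. It is therefore Borel.

*Step two: the exceptional set is meager.* A Borel function on a Polish space is continuous when restricted to a suitable residual set (Kechris (1995), Theorem 8.38). Choose a residual set $\mathcal R_0\subset\mathcal P^\infty$ on which all the restrictions of the $V_i^\psi$ are continuous.

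Let $\mathcal R$ consist of the $p\in\mathcal R_0$ such that $p+g\in\mathcal R_0$ for every probe $g$ with rational $\delta$ and $p+g>0$. There are countably many such probes, and translations are homeomorphisms. Hence $\mathcal R$ is residual.

Fix $p\in\mathcal R$, $\psi\in\Psi$, and an agent $i$ with neighbor $j$. Given $\epsilon>0$, choose a neighborhood $U\subset\mathcal P^\infty$ of $p$ such that $V_i^\psi\le V_i^\psi(p)+\epsilon$ on $U\cap\mathcal R_0$. Put

$$g_t=\delta\eta\psi\,\xi_t(s^1_{jt}).$$

A basic neighborhood constrains only finitely many partial derivatives. So for a sufficiently small rational $\delta$, we have $p+g_t\in U\cap\mathcal R_0$ for all large $t$.

Keep $\delta$ fixed, and let $\hat Y_t$ be the variable of Lemma 5 for $g_t$. By (7), (8) and martingale convergence, $\hat Y_t$ converges in $L^2$ to $Y_\infty=E[\psi/\rho\mid\mathcal H_j]$, computed under $p$. This limit is nonzero. Agent $i$ observes $\hat Y_t$ under $p+g_t$, and the law of the signals is unchanged. Hence

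$$V_i^\psi(p)+\epsilon\ \ge\ V_i^\psi(p+g_t)\ \ge\ \frac{E[\hat Y_t\,\psi/\rho]}{\|\hat Y_t\|}\ \longrightarrow\ \|Y_\infty\|=V_j^\psi(p).$$

Thus $V_i^\psi(p)\ge V_j^\psi(p)$ along every link. By strong connectivity, $V_i^\psi(p)$ is the same for all $i$.

The set $\Psi$ is closed under addition. By polarization and density, the operators $E[\,\cdot\mid\mathcal H_i]$ therefore coincide on square-integrable functions of $s$. So the $\mathcal H_i$ coincide up to null sets, and each contains all the signals.

*Step three: the exceptional set is shy.* Let $(j_k,\psi_k)_{k\ge1}$ list every pair of an agent and an element of $\Psi$ infinitely often. Choose $\delta_k>0$ so small that, whatever the period $t$, all derivatives of orders $0,\dots,k$ of $\delta_k\eta\psi_k\xi_k(s^1_{j_kt})$ are bounded by $2^{-k}$.

Choose successive disjoint finite intervals of periods $B_k$ with $|B_k|\ge4^k(1+\delta_k^{-2})$. Each $B_k$ starts after period 1 and after all periods on which $\psi_k$ depends. Draw $t_k$ uniformly from $B_k$, independently across $k$. Let $g_k$ be the resulting probe in period $t_k$, and let $g=\sum_kg_k$. The law of $g$ has compact support in $\mathcal X$, because $g$ is a continuous function on $\prod_kB_k$.

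Fix any $p\in\mathcal X$ and put $p_k=p+g_1+\dots+g_{k-1}$. All these functions have the same $\rho$. When $p_k\in\mathcal P^\infty$, define

$$D_k=\delta_k^{-2}\|a_{j,t_k}-a_{j,t_k-1}\|^2+\|Y_{t_k}-Y_{t_k-1}\|^2,$$

computed under $p_k$ with $(j,\psi)=(j_k,\psi_k)$. Otherwise let $D_k=0$.

The time $t_k$ is independent of $p_k$. By (7) and the orthogonality of martingale increments, the expectation of $D_k$ over the draws is at most $C4^{-k}$, where $C$ depends only on $n$, $\rho$ and $\psi_k$. Almost surely, therefore, $D_k\to0$ along the subsequence belonging to each fixed pair $(j,\psi)$.

Take such a draw, and suppose that $p+g\in\mathcal P^\infty$. Then $p_k\in\mathcal P^\infty$ for all large $k$. Later probes do not affect earlier play. Under $p+g$, then, play through period $t_k$ is as under $p_{k+1}$, and information in period $t_k$ is as under $p_k$.

Apply Lemma 5 to $p_k$ and $g_k$ along the subsequence for $(j,\psi)$. Together with martingale convergence, it shows that under $p+g$ the variable $E[\psi/\rho\mid\mathcal H_j]$ is an $L^2$ limit of variables observed by every agent $i$ who has $j$ as a neighbor. This holds for every $\psi\in\Psi$. By density, $\mathcal H_j\subset\mathcal H_i$ up to null sets. By strong connectivity, every $\mathcal H_i$ contains all the signals.

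Thus, for every $p\in\mathcal X$, the function $p+g$ almost surely lies outside the exceptional set. That set is shy. □
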